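\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\trans}{^{\top}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Efficient Contrastive PAC Learning\\ with Optimal Dependence on the Spectrum}
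\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of a linear representation of $\R^d$ from contrastive samples with a margin. Shen (2025) gave a polynomial-time learner that uses $O(R^2\epsilon^{-2}\log(d/\delta))$ samples, where $R$ bounds the sum of the normalized eigenvalues $\lambda_i$ of the target metric. Under the same margin condition, we give a polynomial-time learner that uses $O((\min\{\Lambda,d^2\}+\log(1/\delta))/\epsilon)$ samples, where $\Lambda\le\sum_i\min\{\lambda_i^2,\lambda_i\sqrt d\}$. The learner is not told the spectrum, and the bound does not depend on the number of negative examples. We prove that it is optimal, up to constant factors in the sample size and the margin, on every compact convex set of metrics that is rotation invariant and downward closed. For the Frobenius ball, the optimal sample complexity is $\Theta((\min\{R^2,R\sqrt d,d^2\}+\log(1/\delta))/\epsilon)$.
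\end{abstract}

\section{Introduction}

A contrastive sample consists of an anchor $x$, a positive example $y$, and negative examples $z_1,\dots,z_k$, all from a domain $\calX\subset\R^d$. A linear representation $x\mapsto Wx$ is correct on this sample if it places $y$ strictly closer to $x$ than every $z_j$. With
\[
g_W(x,y,z):=\norm{Wx-Wz}_2^2-\norm{Wx-Wy}_2^2,
\]
its error rate under a distribution $D$ is $\err_D(W):=\Pr_D(\min_j g_W(x,y,z_j)\le0)$.

Alon et al.~\cite{AAE24} studied contrastive learning in the PAC model over finite domains, and Arvanitakis et al.~\cite{ACLM26} recently determined the VC dimension of the Euclidean problem with a multiplicative margin. Shen~\cite{Shen25} considered linear representations on arbitrary domains and asked for computational efficiency. We work in Shen's setting.

\begin{definition}[Contrastive PAC learning with a margin]\label{def:pac}
A distribution $D$ satisfies the \emph{contrastive large-margin condition} with target $W^*$ if $\min_j g_{W^*}(x,y,z_j)\ge1$ almost surely. Given independent samples from such a distribution, the learner must, with probability at least $1-\delta$, output a hypothesis with error rate at most $\epsilon$.
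\end{definition}

Shen's algorithm minimizes the hinge loss over a convex set $\calG$ that contains $G^*:=(W^*)\trans W^*$, and then factors the solution. The main theorem of \cite{Shen25} bounds its error rate by a Rademacher complexity. Suppose that the examples have Euclidean norm at most $\kappa$, that $\norm{W^*}_F\le r$, and that $R:=r^2\kappa^2\ge1$. For $k=1$ the resulting sample size is $O(R^2\epsilon^{-2}\log(d/\delta))$, and the bound for general $k$ grows linearly in $k$.

Other work gives three benchmarks. First, the problem is linear in $G^*$, so the Perceptron, with projections as in \cite{SSN04} and the online-to-batch conversion of \cite{Lit89}, needs $O((\kappa^4\norm{G^*}_F^2+\log(1/\delta))/\epsilon)$ samples. Here $\kappa^4\norm{G^*}_F^2\le R^2$. Second, bounds for convex programs with random constraints give $O((d^2+\log(1/\delta))/\epsilon)$ \cite{CG08,BHMZ20}. Third, and closest to our work, a complexity of order $R\sqrt d$ appears in distribution-free matrix completion with trace norm $R$. This is known for coordinate measurements \cite{SS14,HKS12} and for measurements with side information \cite{LALK21}, in some cases with additional logarithmic factors.

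It is also known that the sample complexity of a margin problem is governed by a shattering dimension \cite{ACSZ23,ALMW26,CLZ26}. These general results use improper predictors, which need not be representations, and they do not evaluate the dimension for contrastive learning.

\subsection{Main results}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\kappa^2G^*$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(G^*):=\sum_{i:\ \lambda_i\ge1/256}\min\{\lambda_i^2,\ \lambda_i\sqrt d\}.
\end{equation}

\begin{theorem}[Theorem~\ref{thm:main} and Corollary~\ref{cor:spectral}, informal]\label{thm:informal}
Assume the contrastive large-margin condition, and let $\calG$ be a convex set of positive semidefinite matrices that contains $G^*$. For every $k$, a polynomial-time algorithm finds $\hat W$ with $\hat W\trans\hat W\in\calG$ and $\err_D(\hat W)\le\epsilon$, with probability $1-\delta$, from
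\[
O\left(\frac{\min\{\Lambda(G^*),d^2\}+\log(1/\delta)}{\epsilon}\right)
\]
samples.
\end{theorem}

The quantity $\min\{\Lambda(G^*),d^2\}$ is never larger than any of the three benchmarks, and it can be polynomially smaller than all of them. For example, let $\lambda_1=d$ and $\lambda_2=\dots=\lambda_d=d^{1/4}$. The benchmarks are then of order $d^2$, $d^2$ and $d^{7/4}$, whereas $\Lambda(G^*)\le2d^{3/2}$.

\begin{theorem}[Theorem~\ref{thm:optimal}, informal]
If $\calG$ is also rotation invariant and downward closed, then no learner, efficient or not, has a better worst-case sample complexity over $\calG$, up to universal constant factors in the sample size and the margin.
\end{theorem}

In particular, let $W^*\in\R^{d\times d}$ range over a Schatten-norm ball of radius $r$, with $R=r^2\kappa^2\ge6$. The optimal sample complexity is $\Theta((\Delta+\log(1/\delta))/\epsilon)$ with $\Delta$ as below, and our algorithm attains it. The constants depend only on $\alpha$.
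\begin{center}
\begin{tabular}{ll}
\toprule
Norm of $W^*$ & $\Delta$\\
\midrule
Frobenius & $\min\{R^2,\ R\sqrt d,\ d^2\}$\\
Schatten-$2\alpha$, $1\le\alpha\le2$ & $\min\{R^2,\ R^\alpha d^{1-\alpha/2},\ d^2\}$\\
Schatten-$2\alpha$, $2\le\alpha<\infty$ & $\min\{R^\alpha,\ R^2d^{1-2/\alpha},\ d^2\}$\\
Spectral & $\min\{R^2d,\ d^2\}$\\
\bottomrule
\end{tabular}
\end{center}
A margin $\gamma$ in place of $1$ replaces $R$ by $R/\gamma$. Thus the dependence on the margin for the Frobenius ball is $1/\gamma$, rather than $1/\gamma^2$, throughout the range $\sqrt d\le R/\gamma\le d^{3/2}$.

The formal theorem allows a choice of matrix norm. This also gives the sample size $O((R\sqrt{\log d}+\log(1/\delta))/\epsilon)$ when $W^*$ has entrywise $\ell_1$-norm at most $r$. Finally, the representation in \cite{Shen25} may have $d$ rows. For the Frobenius ball we reduce this to $O(R^{2/3}\log^{1/3}(k/\epsilon\delta))$ rows, and show that the exponent $2/3$ is optimal.

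\subsection{Overview of our techniques}

We maintain a log-concave distribution on symmetric matrices and predict with a point of $\calG$ near its mean. After each mistake we penalize a halfspace. Gr\"unbaum's inequality shows that this removes a constant fraction of the mass, as in centroid methods \cite{BV04,GNT04}. A Gaussian centered near the target pays much less than this in expected penalty. The number of mistakes is therefore bounded by the divergence of that Gaussian from the prior. Such comparisons are standard in PAC-Bayesian and online Bayesian analysis \cite{LS02,KN04}.

The main step is the choice of prior. Its potential is quadratic in eigenvalues up to order $\sqrt d$, the edge of the spectrum of a Gaussian matrix, and linear beyond. It is log-concave, and its normalizing constant is within a constant factor of the Gaussian one. The divergence is then $O(1+\Lambda(G^*))$, with no additive term in the dimension. We bound the normalizing constant through the Wills functional, whose role in sequential prediction was identified by Mourtada~\cite{Mou23}. Priors that favor low rank have also been used in regression \cite{Dal20}.

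The mean need not be close to $\calG$, or even positive semidefinite. If it is far from $\calG$ in spectral norm, duality supplies a separating matrix of bounded nuclear norm. We treat that matrix as one more mistake and charge it to the same bound.

For the lower bound, we encode sign matrices in triplets, using blocks whose sizes follow the spectrum. Convexity of $\calG$ lets us spread large eigenvalues into many eigenvalues of size about $\sqrt d$, which makes the two bounds meet.

\subsection{Roadmap}

Section~\ref{sec:setup} fixes notation and states the results that we use. Section~\ref{sec:alg} contains the algorithm, its analysis and the lower bounds. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:setup}

Replacing $x$ by $x/\kappa$ and $G$ by $\kappa^2G$, we assume from now on that $\calX$ lies in the Euclidean unit ball. Symmetric $d\times d$ matrices form a Euclidean space of dimension $N:=d(d+1)/2$ under $\inner AB=\tr(AB)$. We write $Z$ for a standard Gaussian vector in this space. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\norm\cdot$, $\norm\cdot_F$, $\norm\cdot_*$ and $\norm\cdot_1$. Logarithms are natural, and $a_+:=\max\{a,0\}$.

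A labeled triplet $(x,y,z,b)$ as in \cite{Shen25} is the case $k=1$, after exchanging $y$ and $z$ if $b=-1$. Each sample defines matrices
\[
U_j:=(x-z_j)(x-z_j)\trans-(x-y)(x-y)\trans,\qquad 1\le j\le k,
\]
with $g_W(x,y,z_j)=\inner{W\trans W}{U_j}$ and $\norm{U_j}_F\le\norm{U_j}_*\le8$. We say that $G$ makes a \emph{mistake} on the sample if $\min_j\inner G{U_j}\le1/2$, and we write $\err^+_D(G)$ for the probability of a mistake. Thus $\err_D(W)\le\err_D^+(W\trans W)$.

In algorithmic statements, $\calG$ is a compact convex set of positive semidefinite matrices. It is given by a separation oracle together with inner and outer radii, whose logarithms count toward the input size. We count arithmetic operations and oracle calls. Convex programs over $\calG$ are solved approximately by the ellipsoid method \cite{GLS88}.

\begin{fact}[McMullen \cite{McM91}, Vitale \cite{Vit96}]\label{fact:wills}
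For every nonempty compact convex $K\subset\R^N$,
\[
(2\pi)^{-N/2}\int e^{-\dist(X,K)^2/2}\,dX\le\exp\Big(\EXP\sup_{A\in K}\inner AZ\Big).
\]
\end{fact}

\begin{fact}[Log-concave distributions \cite{AK91,LV07}]\label{fact:logconcave}
(i) A closed halfspace that contains the mean of a log-concave distribution has probability at least $1/e$.

(ii) Let $F:\R^N\to\R$ be convex and $L$-Lipschitz, with $F(0)\le L$ and $F(X)\ge\norm X_2-1$. The mean of the density proportional to $e^{-F}$ can be estimated within Euclidean distance $\eta$, with probability $1-\delta$, using $\poly(N,L,1/\eta,\log(1/\delta))$ operations and evaluations of $F$.
\end{fact}

Part (ii) is the usual consequence of polynomial-time log-concave sampling. The hypotheses give exponential tails outside a ball of radius $\poly(N,L)$, so one may average approximate samples and take coordinatewise medians of repeated runs.

Triplets with matrices $U^{(1)},\dots,U^{(m)}$ are \emph{shattered} by $\calG$ if, for every $b\in\{-1,1\}^m$, some $G\in\calG$ satisfies $b_i\inner G{U^{(i)}}\ge1$ for all $i$.

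\begin{fact}[\cite{BEHW89,EHKV89,ACSZ23}]\label{fact:vc}
Let $k=1$, $\epsilon\le1/8$ and $\delta\le1/100$. If the largest set shattered by $\calG$ has size $m\ge2$, then the optimal sample complexity in Definition~\ref{def:pac}, over targets $G^*\in\calG$, is $\Theta((m+\log(1/\delta))/\epsilon)$. Here $\calG$ need not be convex, and the learner may be inefficient and output any classifier of triplets.
\end{fact}

\begin{fact}[Warren \cite{War68}]\label{fact:warren}
For $m\ge v\ge1$, any $m$ real polynomials of degree at most $2$ in $v$ variables realize at most $(8em/v)^v$ sign patterns in $\{-1,1\}^m$.
\end{fact}

We also use that a $p\times q$ matrix of independent standard Gaussians has expected spectral norm at most $\sqrt p+\sqrt q$ \cite{DS01}. Since $Z$ is distributed as the symmetric part of such a matrix, $\EXP\norm Z\le2\sqrt d$.

\section{Algorithms and Performance Guarantees}\label{sec:alg}

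Fix a norm $\norm\cdot_\circ$ on symmetric matrices and a number
\[
w\ge\EXP\sup_{\norm A_\circ\le1}\inner AZ .
\]
Define the convex function
\begin{equation}\label{eq:H}
H(X):=\min_A\Big\{\tfrac12\norm{X-A}_F^2+2w\norm A_\circ\Big\}.
\end{equation}
For the running time, we assume that $H$ can be evaluated in polynomial time and that $w\norm A_\circ\le\poly(d)\norm A_F$. Our main example is the nuclear norm with $w=2\sqrt d$. A second is the $\ell_1$-norm with $w=\sqrt{2\log(2d^2)}$. In these cases \eqref{eq:H} is solved by soft thresholding of the eigenvalues and of the entries, respectively.

Set $\eta:=1/256$ and $s:=2/\eta=2^9$. Our bounds are stated in terms of
\begin{equation}\label{eq:Gamma}
\Gamma(G):=\min\big\{w\norm A_\circ+\norm B_F^2:\ \norm{G-A-B}\le\eta\big\},
\end{equation}
where $A$ and $B$ are symmetric. The learner does not need to know $\Gamma(G^*)$.

\subsection{The prior}

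\begin{lemma}\label{lem:prior}
We have $H(0)=0$, $H(X)\ge\norm X_F-1/2$, and $|H(X)-H(Y)|\le2w\norm{X-Y}_\circ$. Let $\nu$ have density proportional to $e^{-H}$. For all symmetric $A$ and $B$, the law $Q$ of $A+B+Z$ satisfies
\[
\KL(Q\,\|\,\nu)\le2+2w\norm A_\circ+\tfrac12\norm B_F^2 .
\]
\end{lemma}

\begin{proof}
The value at $0$ and the Lipschitz bound follow directly from \eqref{eq:H}. By the choice of $w$, we have $2w\norm A_\circ\ge2\,\EXP|\inner AZ|\ge\norm A_F$ for all $A$. Together with $a^2/2\ge a-1/2$ and the triangle inequality, this gives the lower bound on $H$.

Let $K:=\{A:w\norm A_\circ\le1\}$, so that $\EXP\sup_{A\in K}\inner AZ\le1$. If $A_X$ attains the minimum in \eqref{eq:H} and $j=\lfloor w\norm{A_X}_\circ\rfloor+1$, then $A_X\in jK$ and $H(X)\ge\frac12\dist(X,jK)^2+2(j-1)$. Summing over the possible values of $j$ and applying Fact~\ref{fact:wills} to each $jK$ gives
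\[
\Psi:=(2\pi)^{-N/2}\int e^{-H(X)}\,dX\le\sum_{j\ge1}e^{-2(j-1)}e^{j}=\frac{e^2}{e-1}\le e^2 .
\]
Taking $A$ as a candidate in \eqref{eq:H}, we obtain
\begin{align*}
\KL(Q\,\|\,\nu)&=\log\Psi+\EXP\big[H(A+B+Z)-\tfrac12\norm Z_F^2\big]\\
&\le2+2w\norm A_\circ+\tfrac12\EXP\big[\norm{B+Z}_F^2-\norm Z_F^2\big].
\end{align*}
The last expectation equals $\norm B_F^2$.
\end{proof}

\subsection{Mistake bound}

Algorithm~\ref{alg:online} reads samples one at a time. Its second step can always be carried out. Indeed, the minimax theorem gives
\[
\min_{G\in\calG}\norm{G-\hat M_t}=\max_{\norm V_*\le1}\ \min_{G\in\calG}\inner{G-\hat M_t}V .
\]
Solving both sides within additive error $\eta$ produces one of the two required objects.

\begin{algorithm}[ht]
\caption{Online learner with integer budget $T$ and confidence parameter $\delta$}\label{alg:online}
Let $F_0(X):=H(sX)$. For $t=0,1,\dots,T$:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
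\item Let $\mu_t$ have density proportional to $e^{-F_t}$, and let $M_t$ be its mean. Compute $\hat M_t$ such that $\norm{\hat M_t-M_t}_F\le\eta$ with probability at least $1-\delta/(T+1)$. Abort if $\norm{\hat M_t}_F>N+T$.
\item Find one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $V_t$ with $\norm{V_t}_*\le1$ and $\inner{G-\hat M_t}{V_t}\ge4\eta$ for all $G\in\calG$;
\item $G_t\in\calG$ with $\norm{G_t-\hat M_t}\le12\eta$.
\end{enumerate}
\item In case (b), publish $G_t$ and read samples until one has $\inner{G_t}{U_j}\le1/2$ for some $j$. Set $V_t:=U_j/8$. Stop if the samples run out first.
\item Update $F_{t+1}:=F_t+\ell_t$, where $\ell_t(X):=\big(4+s\inner{\hat M_t-X}{V_t}\big)_+$.
\end{enumerate}
Abort if the loop finishes.
\end{algorithm}

\begin{lemma}\label{lem:online}
Suppose that $G^*\in\calG$ has $\min_j\inner{G^*}{U_j}\ge1$ on every sample, and let $T^*:=8+2^{19}\Gamma(G^*)$. With probability at least $1-\delta$, Algorithm~\ref{alg:online} makes at most $T^*$ updates, hence at most $T^*$ mistakes, and it does not abort if $T\ge T^*$. On $n$ samples it always runs in time polynomial in the input size, $T$ and $\log(1/\delta)$.
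\end{lemma}

\begin{proof}
Each $F_t$ is convex, and $F_t(X)\ge F_0(X)\ge\norm X_F-1$. Its Lipschitz constant is $\poly(d,T)$. The test in Step 1 ensures that $F_t(0)\le T(4+s(N+T))$. Thus Fact~\ref{fact:logconcave}(ii) implements Step 1 in the stated time. With probability at least $1-\delta$, all the estimates are accurate. Fix a run in which this happens.

Every update satisfies
\begin{equation}\label{eq:cut}
\norm{V_t}_F\le\norm{V_t}_*\le1,\qquad\inner{G^*-\hat M_t}{V_t}\ge4\eta .
\end{equation}
In case (a) this holds because $G^*\in\calG$. In case (b),
\[
\inner{G^*-\hat M_t}{V_t}=\tfrac18\inner{G^*-G_t}{U_j}+\inner{G_t-\hat M_t}{V_t}\ge\tfrac1{16}-12\eta=4\eta .
\]

After $t$ updates, put $P_t:=\EXP_{\mu_0}\exp(-\sum_{i<t}\ell_i)$. We bound $P_t$ from both sides. On the halfspace $\{X:\inner X{V_i}\le\inner{M_i}{V_i}\}$ we have $\ell_i(X)\ge4-s\eta=2$. This halfspace has $\mu_i$-probability at least $1/e$, and $\ell_i\ge0$ everywhere. Hence
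\begin{equation}\label{eq:drop}
\frac{P_{i+1}}{P_i}=\EXP_{\mu_i}e^{-\ell_i}\le1-\frac{1-e^{-2}}e\le e^{-0.31}.
\end{equation}

For the other side, let $A,B$ attain $\Gamma(G^*)$, and let $Q$ be the law of $A+B+Z/s$. Rescaling by $s$ and applying Lemma~\ref{lem:prior} to $sA$ and $sB$ gives
\[
\KL(Q\,\|\,\mu_0)\le2+2sw\norm A_\circ+\tfrac12s^2\norm B_F^2\le T^*/4 .
\]
Since $\norm{G^*-A-B}\le\eta$, \eqref{eq:cut} implies $s\inner{A+B-\hat M_i}{V_i}\ge3s\eta=6$. For a standard real Gaussian $\xi$, it follows that
\[
\EXP_Q\ell_i\le\EXP\big(-2-\inner Z{V_i}\big)_+\le\EXP(\xi-2)_+\le\frac{e^{-2}}{\sqrt{2\pi}}<0.06 .
\]
Changing the measure to $Q$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:mass}
-\log P_t\le\KL(Q\,\|\,\mu_0)+\sum_{i<t}\EXP_Q\ell_i\le T^*/4+0.06\,t .
\end{equation}
Now \eqref{eq:drop} and \eqref{eq:mass} give $0.31\,t\le T^*/4+0.06\,t$, that is, $t\le T^*$.

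Finally, suppose that $T\ge T^*$. The loop cannot finish, since that takes $T+1$ updates. It remains to check the test in Step 1. By \eqref{eq:mass}, $d\mu_t/d\mu_0\le1/P_t\le e^{T^*}$. Convexity and $F_0(0)=0$ give $F_0(X)/2\ge F_0(X/2)$, so $\EXP_{\mu_0}e^{F_0/2}\le2^N$ by a change of variables. By Jensen's inequality,
\[
s\norm{M_t}_F-\tfrac12\le F_0(M_t)\le2\log\EXP_{\mu_t}e^{F_0/2}\le2(N+T^*).
\]
Therefore $\norm{\hat M_t}_F\le\norm{M_t}_F+\eta\le N+T$.
\end{proof}

\subsection{PAC guarantees}

When $\Gamma(G^*)>d^2$, a single convex program suffices. Given $n$ samples with matrices $U_{ij}$, let $\tilde G$ be the unique solution of
\begin{equation}\label{eq:sdp}
\min_{G\in\calG}\ \norm G_F^2\quad\text{subject to}\quad\inner G{U_{ij}}\ge3/4\ \text{ for all }i,j.
\end{equation}
The objective is strongly convex, and $G^*$ satisfies the linear constraints with slack $1/4$. So the ellipsoid method finds $G_{\rm sdp}\in\calG$ with $\norm{G_{\rm sdp}-\tilde G}_F\le1/64$ in polynomial time. The next lemma is known \cite{CG08,BHMZ20}. We include the argument of \cite{BHMZ20} to show that $k$ plays no role.

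\begin{lemma}\label{lem:sdp}
Assume the contrastive large-margin condition with $G^*\in\calG$. With probability at least $1-\delta$, we have $\err_D^+(G_{\rm sdp})\le4(N\log4+\log(1/\delta))/n$.
\end{lemma}

\begin{proof}
The claim is trivial if $n<2N$, so assume $n\ge2N$. Let $C_i$ be the convex set of matrices that satisfy all constraints of sample $i$, and let $C_0:=\{G\in\calG:\norm G_F<\norm{\tilde G}_F\}$. These sets have empty intersection. By Helly's theorem, so do some $N+1$ of them, and $C_0$ must be among these. Thus there are at most $N$ samples such that every subsample containing them has solution $\tilde G$.

Fix in advance a partition of the samples into $2N$ blocks, each of size at least $n/(4N)$. Some $N$ blocks have solution $\tilde G$, and this solution satisfies all the samples in the other $N$ blocks. For a fixed choice of $N$ blocks, the probability that their solution has violation probability greater than $\epsilon$ and yet satisfies the other blocks is at most $e^{-\epsilon n/4}$. There are at most $4^N$ choices. This proves the stated bound for $\Pr_D(\min_j\inner{\tilde G}{U_j}<3/4)$. Outside that event, $\min_j\inner{G_{\rm sdp}}{U_j}\ge5/8$.
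\end{proof}

\begin{algorithm}[ht]
\caption{PAC learner on $2n$ samples}\label{alg:pac}
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item Run Algorithm~\ref{alg:online} on the first $n$ samples, with $T:=8+2^{19}d^2$ and confidence parameter $\delta/5$. Compute $G_{\rm sdp}$ from the same samples.
\item Let $\calC$ consist of $G_{\rm sdp}$ and all published matrices. Choose $\hat G\in\calC$ with the fewest mistakes on the last $n$ samples.
\item Return $\hat W:=\hat G^{1/2}$.
\end{enumerate}
\end{algorithm}

The selection step of Algorithm~\ref{alg:pac} follows Littlestone~\cite{Lit89}. We now prove our main theorem.

\begin{theorem}\label{thm:main}
Assume the contrastive large-margin condition with $G^*\in\calG$. For all $n,k\ge1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:pac} runs in time polynomial in the input size and $\log(1/\delta)$, and returns $\hat W$ with $\hat G=\hat W\trans\hat W\in\calG$. With probability at least $1-\delta$,
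\[
\err_D(\hat W)\le\err_D^+(\hat G)\le C\cdot\frac{\min\{\Gamma(G^*),d^2\}+\log(2/\delta)}n,
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
The running time follows from Lemma~\ref{lem:online} and the discussion of \eqref{eq:sdp}. Write $\beta:=\log(5/\delta)$ and $T_0:=\min\{T,T^*\}$. For a Bernoulli variable $Y$ with mean $p$, we have
\begin{equation}\label{eq:bern}
\EXP e^{-Y}\le e^{-p/2},\qquad\EXP e^{Y}\le e^{2p}.
\end{equation}

Let $p_i$ be the value of $\err_D^+$ at the matrix in use when sample $i$ is read, and let $Y_i$ indicate a mistake on that sample. Set $p_i=Y_i=0$ after an abort. Given the past, $Y_i$ has mean $p_i$. By \eqref{eq:bern}, $\EXP\exp\sum_{i\le n}(p_i/2-Y_i)\le1$. Hence, with probability at least $1-\delta/5$,
\[
\sum_{i\le n}p_i\le2\sum_{i\le n}Y_i+2\beta .
\]
Assume this event and the conclusions of Lemmas~\ref{lem:online} and~\ref{lem:sdp}, each applied with $\delta/5$. Then $|\calC|\le T_0+2$, and some $G'\in\calC$ satisfies
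\[
\err_D^+(G')\le4(T_0+\beta)/n .
\]
Indeed, if $T^*\le T$, there is no abort and $\sum_iY_i\le T_0$, so a published matrix qualifies. Otherwise $T_0=T\ge N\log4$, and $G_{\rm sdp}$ qualifies.

Condition on $\calC$. Let $m(G)$ count the mistakes of $G$ on the last $n$ samples, and put $\beta':=\beta+\log|\calC|$. By \eqref{eq:bern}, Markov's inequality and a union bound, with probability at least $1-2\delta/5$ every $G\in\calC$ satisfies
\[
n\,\err_D^+(G)\le2m(G)+2\beta',\qquad m(G)\le2n\,\err_D^+(G)+\beta' .
\]
By the choice of $\hat G$,
\begin{equation}\label{eq:select}
\err_D^+(\hat G)\le4\min_{G\in\calC}\err_D^+(G)+4\beta'/n .
\end{equation}
Since $\log(T_0+2)\le T_0$, the right side is at most $20(T_0+\beta)/n$.
\end{proof}

\begin{corollary}\label{cor:spectral}
Under the conditions of Theorem~\ref{thm:main}, Algorithm~\ref{alg:pac} with the nuclear norm achieves $\err_D^+(\hat G)\le\epsilon$ with probability $1-\delta$ from $O((\min\{\Lambda(G^*),d^2\}+\log(2/\delta))/\epsilon)$ samples. If $\norm{W^*}_F^2\le R$, then $\Lambda(G^*)\le\min\{R^2,R\sqrt d\}$.
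\end{corollary}

\begin{proof}
In \eqref{eq:Gamma}, let $A$ be the part of $G^*$ with eigenvalues above $\sqrt d$, and let $B$ be the part with eigenvalues in $[\eta,\sqrt d]$. Since $w=2\sqrt d$, this gives $\Gamma(G^*)\le2\Lambda(G^*)$. The last claim follows from $\sum_i\lambda_i=\norm{W^*}_F^2$.
\end{proof}

\begin{corollary}\label{cor:l1}
Under the conditions of Theorem~\ref{thm:main}, suppose that $\norm{W^*}_1^2\le R$. Then Algorithm~\ref{alg:pac} with the $\ell_1$-norm achieves the same guarantee from $O((R\sqrt{\log(2d)}+\log(2/\delta))/\epsilon)$ samples.
\end{corollary}

\begin{proof}
Take $A=G^*$ and $B=0$ in \eqref{eq:Gamma}, and use $\norm{G^*}_1\le\norm{W^*}_1^2$.
\end{proof}

\begin{remark}
The solution of Shen's program can also be added to $\calC$. The proof of the main theorem of \cite{Shen25} bounds its expected hinge loss, which is at least half of its $\err_D^+$. By \eqref{eq:select}, our output then obeys that bound as well, for every $\calG$, up to a constant factor and an additive $O(\log(2n/\delta)/n)$.
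\end{remark}

\subsection{Optimality}

Call a compact set $\calG$ of positive semidefinite matrices \emph{spectral} if it is invariant under orthogonal conjugation and if $0\preceq G'\preceq G\in\calG$ implies $G'\in\calG$. Convexity is not part of this definition. Put
\[
\Delta(\calG):=\max_{G\in\calG}\sum_{i:\ \lambda_i(G)\ge1}\min\{\lambda_i(G)^2,d\}.
\]
Note that $\Delta(c\calG)$ is nondecreasing in $c$, and that multiplying $\calG$ by $c$ is equivalent to dividing the margin by $c$.

\begin{theorem}\label{thm:optimal}
Let $k=1$, $d\ge4$, $\epsilon\le1/8$ and $\delta\le1/100$, and let $\calX$ be the unit ball. Let $\calG$ be a spectral set that contains a matrix of spectral norm at least $6$. For targets $G^*\in\calG$, the following hold with universal constants.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every learner needs $\Omega((\Delta(\calG/6)+\log(1/\delta))/\epsilon)$ samples.
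\item If $\calG$ is convex, Algorithm~\ref{alg:pac} with the nuclear norm succeeds with $O((\Delta(256\,\calG)+\log(1/\delta))/\epsilon)$ samples. This holds for every $k$.
\item Without convexity, the sample size in (ii) still suffices for a learner that may be inefficient and improper.
\end{enumerate}
\end{theorem}

We use the following construction. Let $e_1,\dots,e_p,f_1,\dots,f_q$ be distinct standard basis vectors, and define the triplets
\[
u_{ab}:=\Big(0,\ \frac{e_a-f_b}{\sqrt2},\ \frac{e_a+f_b}{\sqrt2}\Big).
\]
Every $W$ satisfies $g_W(u_{ab})=2\inner{We_a}{Wf_b}$. For $S\in\{-1,1\}^{p\times q}$ and $t>0$, define a representation on these $p+q$ coordinates by
\begin{equation}\label{eq:gadget}
W_S:=\frac1{\sqrt2}\big[\,tI_p\ \ \ t^{-1}S\,\big].\qquad\text{Then }\ g_{W_S}(u_{ab})=S_{ab}.
\end{equation}

\begin{lemma}\label{lem:block}
For $p\le q$, at least $pq/2$ of the triplets $u_{ab}$ are shattered by the positive semidefinite matrices on these coordinates that have rank at most $p$ and spectral norm at most $6\sqrt q$.
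\end{lemma}

\begin{proof}
Let $S$ be uniformly random. Writing a Gaussian as a sign times its absolute value and using Jensen's inequality, we get $\EXP\norm S\le\sqrt{\pi/2}\,(\sqrt p+\sqrt q)<3\sqrt q$. So more than half of all sign matrices satisfy $\norm S\le6\sqrt q$. For each of them, $t^2=6\sqrt q$ gives
\[
\norm{W_S\trans W_S}=\norm{W_SW_S\trans}=\tfrac12\big(t^2+t^{-2}\norm S^2\big)\le6\sqrt q .
\]
By the Sauer--Shelah lemma, a family of more than $2^{pq-1}$ sign patterns on $pq$ entries realizes every pattern on some set of at least $pq/2$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
(i) Let $G_0\in\calG$ be such that $G_0/6$ attains $\Delta(\calG/6)$. Let $\theta_1\ge\dots\ge\theta_h$ be the eigenvalues of $G_0/6$ that are at least $1$, and let $p:=\min\{h,\lfloor d/4\rfloor\}$. For $i\le p$, let $q_i$ be the largest power of two that is at most $\min\{\theta_i^2,d/4\}$. Since $p\ge h/8$ and $q_i\ge\min\{\theta_i^2,d\}/8$,
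\[
\sum_{i\le p}q_i\ge\Delta(\calG/6)/64 .
\]

For each power of two $q$, split the indices with $q_i=q$ into groups of size $q$ and at most one smaller group. To a group of size $p'$, assign a $p'\times q$ copy of the construction in Lemma~\ref{lem:block}, on its own coordinates. The $e$-vectors use $p$ coordinates in total. The $f$-vectors use at most $p$ coordinates for the full groups. For the smaller groups they use at most the sum of the powers of two up to $d/4$, which is at most $d/2$. The total is at most $2p+d/2\le d$.

Block-diagonal matrices now shatter a set of at least $\frac12\sum_iq_i$ triplets. The nonzero eigenvalues of each such matrix can be matched to distinct indices $i$ so that each is at most $6\sqrt{q_i}\le6\theta_i$. The matrix is thus dominated by a rotation of $G_0$, and lies in $\calG$. In addition, \eqref{eq:gadget} with $p=1$, $q=2$ and $t=1$ shatters two triplets with rank-one matrices of norm $3/2$, which lie in $\calG$. Fact~\ref{fact:vc} gives (i).

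(ii) By Corollary~\ref{cor:spectral}, it suffices to show that $\min\{\Lambda(G),d^2\}\le3\Delta(256\,\calG)$ for all $G\in\calG$. The eigenvalues in $[\eta,\sqrt d]$ contribute at most $\Delta(256\,\calG)$ to $\Lambda(G)$. Suppose that $h\ge1$ eigenvalues exceed $\sqrt d$, and let $\tau$ be their sum. They contribute $\tau\sqrt d$.

Put $p:=\min\{d,\lfloor\tau/\sqrt d\rfloor\}\ge h$. The diagonal matrix with these $h$ eigenvalues followed by zeros belongs to $\calG$. Average it over the cyclic shifts of the first $p$ coordinates. By convexity the average is in $\calG$, and it has $p$ eigenvalues equal to $\tau/p\ge\sqrt d$. Hence
\[
\Delta(256\,\calG)\ge\Delta(\calG)\ge pd\ge\tfrac12\min\{\tau\sqrt d,d^2\},
\]
which proves the claim.

(iii) Let $v:=\lceil\Delta(16\,\calG)\rceil\ge1$, and suppose that $U^{(1)},\dots,U^{(m)}$ are shattered, with $m\ge v$. Fix a labeling $b$ and a matrix $G\in\calG$ that realizes it with margin $1$. Let $A$ and $B$ be the parts of $G$ with eigenvalues above $\sqrt d$ and in $[1/16,\sqrt d]$, respectively. Then
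\[
\mathrm{rank}(A)\le v/d,\qquad\norm B_F^2\le v,\qquad b_i\inner{A+B}{U^{(i)}}\ge1/2\ \text{ for all }i.
\]
Run the Perceptron from $B'=0$: while some $i$ has $b_i\inner{A+B'}{U^{(i)}}\le0$, add $b_iU^{(i)}/128$ to $B'$. At such a step $b_i\inner{B-B'}{U^{(i)}}\ge1/2$, so $\norm{B-B'}_F^2$ drops by at least $1/128-64/128^2=1/256$. There are therefore at most $256v$ steps.

As $b$ varies, the final $B'$ takes at most $\binom{2m+256v}{256v}\le(2em/v)^{256v}$ values. For each value, $b$ is the sign pattern of $m$ quadratic polynomials in the at most $v$ entries of a factor $P$ with $A=P\trans P$. Fact~\ref{fact:warren} gives $2^m\le(8em/v)^{257v}$, so $m=O(v)$. Fact~\ref{fact:vc} completes the proof.
\end{proof}

\begin{corollary}\label{cor:schatten}
Let $k,d,\epsilon,\delta,\calX$ be as in Theorem~\ref{thm:optimal}, and let $R\ge6$. Let $W^*\in\R^{d\times d}$ range over the Schatten-$2\alpha$ ball of radius $\sqrt R$. The optimal sample complexity is $\Theta_\alpha((\Delta_\alpha+\log(1/\delta))/\epsilon)$, where
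\[
\Delta_\alpha:=\begin{cases}
\min\{R^2,\ R^\alpha d^{1-\alpha/2},\ d^2\},&1/2\le\alpha\le2,\\
\min\{R^\alpha,\ R^2d^{1-2/\alpha},\ d^2\},&2\le\alpha<\infty,\\
\min\{R^2d,\ d^2\},&\alpha=\infty.
\end{cases}
\]
For $\alpha\ge1$, Algorithm~\ref{alg:pac} attains it in polynomial time.
\end{corollary}

\begin{proof}
The matrices $G^*$ form the spectral set $\calG=\{G\succeq0:\norm{\lambda(G)}_\alpha\le R\}$, which is convex for $\alpha\ge1$. We show that $\Delta_\alpha/2\le\Delta(\calG)\le\Delta_\alpha$ whenever $R\ge1$. This suffices, because scaling $R$ by a constant changes $\Delta_\alpha$ by a factor bounded in terms of $\alpha$.

For $\alpha\le2$, the upper bound follows from $\norm\lambda_2\le\norm\lambda_\alpha$ and $\min\{\lambda_i^2,d\}\le\lambda_i^\alpha d^{1-\alpha/2}$. For the lower bound, take a single eigenvalue $R$ if $R\le\sqrt d$. Otherwise take $\min\{d,\lfloor(R/\sqrt d)^\alpha\rfloor\}$ eigenvalues equal to $\sqrt d$.

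For $2\le\alpha<\infty$, the upper bound follows from H\"older's inequality and from $\lambda_i^2\le\lambda_i^\alpha$ for $\lambda_i\ge1$. For the lower bound, take $\lfloor R^\alpha\rfloor$ eigenvalues equal to $1$ if $R^\alpha\le d$. Otherwise take $d$ eigenvalues equal to $Rd^{-1/\alpha}$. For $\alpha=\infty$, the maximum is attained at $RI$.
\end{proof}

Shen also allows the target to be restricted to $d'\le d$ rows. For the Frobenius ball, the same computation then gives $\Delta(\calG)=\Theta(\min\{R^2,R\sqrt d,dd'\})$. Our algorithm therefore remains optimal whenever $d'\ge\min\{d,R/\sqrt d\}$.

\subsection{Extension to low-dimensional representations}

Because Theorem~\ref{thm:main} controls $\err_D^+$, its output can be compressed. The upper bound below combines truncation of the spectrum with a Johnson--Lindenstrauss projection. The lower bound is a sign-rank counting argument in the style of \cite{AFR85}; see \cite{ACL26} for related bounds on finite domains.

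\begin{proposition}\label{prop:rows}
Let $R\ge1$, $d\ge2$ and $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Given $G\succeq0$ with $\tr(G)\le R$, one can compute in polynomial time a random $W$ with $O(R^{2/3}\log^{1/3}(4k/\epsilon\delta))$ rows such that $\err_D(W)\le\err_D^+(G)+\epsilon$ with probability at least $1-\delta$.
\item There is a distribution on triplets from the unit ball that satisfies the contrastive large-margin condition with $\norm{W^*}_F^2\le R$, and for which every $W$ with $\err_D(W)\le1/4$ has $\Omega(\min\{d,R^{2/3}\})$ rows.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\beta:=\log(4k/\epsilon\delta)$, $p:=\lceil R^{2/3}\beta^{1/3}\rceil$ and $\zeta:=p/(16R)$. Write $G=W_1\trans W_1+E$, where $W_1$ has at most $p$ rows and accounts for the largest $\min\{p,d\}$ eigenvalues. Then $E\succeq0$ and $\norm E\le R/p$. If $\zeta\ge1$, then $|\inner E{U_j}|\le1/2$, and we take $W=W_1$.

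Otherwise, let $\Pi$ have $m:=\lceil8\beta/\zeta^2\rceil=O(p)$ rows of independent centered Gaussians with variance $1/m$. Let $W$ stack $W_1$ and $\Pi E^{1/2}$. By the chi-squared tail bound, $\Pi$ preserves the squared length of a fixed vector within a factor $1\pm\zeta$, except with probability $2e^{-m\zeta^2/8}\le2e^{-\beta}$. Apply this to the $k+1$ vectors $E^{1/2}(x-y)$ and $E^{1/2}(x-z_j)$, whose squared lengths are at most $4R/p$. For a fixed sample, except with probability $\epsilon\delta$, every $j$ satisfies
\[
|g_W(x,y,z_j)-\inner G{U_j}|\le8\zeta R/p=1/2 .
\]
Averaging over the sample and applying Markov's inequality proves (i).

(ii) Use \eqref{eq:gadget} with $p=q=\min\{\lfloor d/2\rfloor,\lfloor R^{2/3}\rfloor\}$ and $t^2=\sqrt q$. Every $S$ then has $\norm{W_S}_F^2=q^{3/2}\le R$. Let $D$ be uniform on the triplets $u_{ab}$, labeled by $S$.

For $W$ with $m$ rows, where $1\le m\le q/2$, the values $g_W(u_{ab})$ are nonzero quadratic polynomials in $2qm$ variables. A small perturbation of $W$ removes all ties without increasing the error. By Fact~\ref{fact:warren}, there are then at most $(4eq/m)^{2qm}$ possible sign patterns. By Hoeffding's inequality, each agrees with a uniformly random $S$ on at least three quarters of the entries with probability at most $e^{-q^2/8}$. For $m=\lfloor cq\rfloor$ with a small universal $c>0$, the union bound is less than $1$. Some $S$ therefore defeats every $W$ with at most $m$ rows. If $cq<1$, the claim is trivial.
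\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

We gave a polynomial-time contrastive PAC learner whose sample complexity adapts to the spectrum of the target and is independent of the number of negative examples. Up to constant factors in the sample size and the margin, it is optimal on every convex spectral set.

Several questions remain. For non-convex spectral sets, Theorem~\ref{thm:optimal} determines the sample complexity in the same sense, but our efficient learner may not attain it. This happens for the nuclear-norm ball when $R\gg\sqrt d$, and for targets with very few rows. Can a polynomial-time learner replace $\min\{\lambda_i^2,\lambda_i\sqrt d\}$ by something closer to $\min\{\lambda_i^2,d\}$? Our optimality results concern examples of bounded Euclidean norm, and we make no such claim for the $\ell_\infty$-bounded examples also treated in \cite{Shen25}. Finally, our constants are large and our algorithm relies on log-concave sampling. It would be useful to obtain the same guarantee from a deterministic method with simple updates.

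\end{document}
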